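\documentclass[12pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\RR}{\mathbb R}
\newcommand{\NN}{\mathbb N}
\newcommand{\To}{\rightrightarrows}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\gra}{gra}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\mean}{mean}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\newcommand{\wcl}[1]{\overline{#1}^{\,\mathrm{w*}}}
\newcommand{\nconv}{\overline{\conv}\,}
\newcommand{\sconv}{\overline{\conv}^{\,\mathrm{s}}\,}
\newcommand{\wconv}{\overline{\conv}^{\,\mathrm{w*}}}
\newcommand{\Aseq}{A_S^{\mathrm{seq}}}
\newcommand{\Aw}{A_S^{\mathrm{w}}}
\newcommand{\An}{A_S^{\|\cdot\|}}
\newcommand{\qede}{\hspace*{\fill}$\Diamond$}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
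\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\renewcommand{\labelenumi}{\textup{(\roman{enumi})}}

\begin{document}

\title{\sffamily Limit sets of maximally monotone operators and the sharpness of the Borwein--Yao structure formula}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
Borwein and Yao showed that a maximally monotone operator on a Banach space $X$, if its domain has interior points, can be recovered from any dense set of them. Each value is the normal cone plus the weak$^*$ closed convex hull of the weak$^*$ limits of nets of nearby values. We prove that these limit sets are subject only to the two obvious restrictions when $X$ is infinite-dimensional and has a bounded fundamental biorthogonal system, as every separable space does. We then determine the Banach spaces in which the formula can be sharpened for all such operators and dense sets. The norm closed convex hull suffices exactly when $X$ contains no copy of $\ell^1$, Bochner means exactly when $X$ is Asplund, sequences exactly when the dual ball is weak$^*$ sequentially compact, and weak limits exactly when $X$ is reflexive. We also characterize the spaces in which sequences and the norm closure can be used together. They do not include all Asplund spaces.
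\end{abstract}

\section{Introduction}

In what follows $X$ is a real Banach space with dual $X^*$ and pairing $\scal{\cdot}{\cdot}$. The closed unit balls are $B_X$ and $B_{X^*}$. An operator $A\colon X\To X^*$ has graph $\gra A$ and domain $\dom A$. It is \emph{monotone} if $\scal{x-y}{x^*-y^*}\ge0$ for any two points $(x,x^*),(y,y^*)$ of its graph, and \emph{maximally monotone} if, in addition, no larger graph has this property. A point $y\in\dom A$ is a \emph{point of continuity} if $\diam A(y+\varepsilon B_X)\to0$ as $\varepsilon\to0^+$. We write $\partial f$ for the subdifferential of a convex function $f$, $\iota_C$ for the indicator function of a set $C$, and $N_C=\partial\iota_C$ for its normal cone operator.

For $D\subseteq X^*$, let $D^{(1)}$ be the set of limits of weak$^*$ convergent sequences in $D$. We use five hulls:
\[
\conv D\ \subseteq\ \mean D\ \subseteq\ \nconv D\ \subseteq\ \sconv D\ \subseteq\ \wconv D .
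\]
Here $\mean D$ consists of the integrals of Bochner integrable $D$-valued maps on probability spaces. The last three sets are the smallest convex supersets of $D$ that are, respectively, norm closed, weak$^*$ sequentially closed and weak$^*$ closed.

Call $(A,S)$ an \emph{admissible pair} if $A$ is maximally monotone, $\inte\dom A\ne\varnothing$, and $S$ is a dense subset of $\inte\dom A$. Put $N_A:=N_{\overline{\dom A}}$. The \emph{limit set} $A_S(x)$ consists of the weak$^*$ limits of nets $x_\alpha^*\in Ax_\alpha$, where $x_\alpha\in S$ and $x_\alpha\to x$ in norm. Allowing only weak$^*$ convergent sequences, weakly convergent nets or norm convergent nets gives the subsets $\Aseq(x)$, $\Aw(x)$ and $\An(x)$.

The main theorem of Borwein and Yao \cite[Theorem~4.7]{BY} is that every admissible pair satisfies
\begin{equation}\label{e:BY}
Ax=N_A(x)+\wconv A_S(x),\qquad\forall x\in X.
\end{equation}
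They observe that sequences can replace nets in weak Asplund spaces, and somewhat beyond \cite[Remark~4.8]{BY}. Earlier formulas for subdifferentials include \cite[Theorem~25.6]{Rock} and \cite[Theorem~4.5]{BBC}. Later representation formulas, for operators of type (D) on spaces with strictly convex dual, are in \cite{TNH}.

We give two answers to the question of how far \eqref{e:BY} can be improved. The first is a converse. A limit set is weak$^*$ closed, and it is bounded above in each direction that points from $x$ into $\inte\dom A$. Theorem~\ref{t:real} shows that in infinite dimensions every nonempty set with these two properties occurs, provided that the set is weak$^*$ separable or the space has a bounded fundamental biorthogonal system.

The second is a classification. Say that a variant of \eqref{e:BY} \emph{holds in $X$} if it is true for every admissible pair on $X$ and every $x\in X$. Each entry below is necessary and sufficient for the corresponding variant to hold in $X$.
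\begin{center}\small
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{c|ccc}
 & $\wconv$ & $\nconv$ & $\conv$\\ \hline
$A_S$ & always, by \cite{BY} & $\ell^1\not\hookrightarrow X$ & $\dim X<\infty$\\
$\Aseq$ & $B_{X^*}$ weak$^*$ sequentially compact & $\ell^1\not\hookrightarrow X$ and (F) & $\dim X<\infty$\\
$\Aw$ & $X$ reflexive & $X$ reflexive & $\dim X<\infty$\\
$\An$ & $\dim X<\infty$ & $\dim X<\infty$ & $\dim X<\infty$
\end{tabular}
\end{center}
Here (F) is the following weakening of the Fr\'echet--Urysohn property of the dual ball:
\begin{equation}\tag{F}
\wcl{D}\subseteq\nconv D^{(1)}\quad\text{for every bounded } D\subseteq X^*.
\end{equation}
We also show that the variant with $\mean A_S(x)$ characterizes Asplund spaces, and we settle the entirely sequential variant, with $\sconv\Aseq(x)$.

The counterexamples for these variants are all of one simple kind. A \emph{test pair} is a pair $(A,S)$ in which $A=\partial f$ for a Lipschitz convex function $f$ on $X$, the set $S$ of all points of continuity of $A$ is open and dense, and $f$ is locally affine on $S$. Whenever one of the variants above fails in $X$, it fails for a test pair at $x=0$.

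Section~\ref{s:aux} lists the known results that we use. In Section~\ref{s:con} we construct operators with prescribed limit sets. The classification (Theorems~\ref{t:hull}, \ref{t:lim} and~\ref{t:both}) is proved in Section~\ref{s:main}, and Section~\ref{s:ex} separates the resulting classes of spaces.

\section{Preliminary results}\label{s:aux}

We begin with what we need from \cite{BY}. Part (ii) was first proved by Voisei \cite{Voisei}.

\begin{fact}[Borwein--Yao]\label{f:BY}
\emph{(See \cite[Fact~3.1, Theorems~3.3 and~4.7]{BY}.)} Let $(A,S)$ be admissible.
\begin{enumerate}
\item If $c\in\inte\dom A$ and $x\in\dom A$, there are $\rho>0$ and $\beta\in\RR$ such that $\scal{x-c}{x^*}+\beta\ge\rho(\|x^*\|+1)$ for all $x^*\in Ax$.
\item A net in $\gra A$ that converges in the norm $\times$ weak$^*$ topology has a bounded tail.
\item Formula \eqref{e:BY} holds. In particular, $A_S(x)\subseteq Ax$.
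\end{enumerate}
\end{fact}

\begin{fact}\label{f:sub}
\emph{(See \cite[Chapters~1 and~3]{Phelps}.)} A proper lower semicontinuous convex function $f$ on $X$ is continuous and subdifferentiable on $\inte\dom f$, and $\partial f$ is maximally monotone.
\end{fact}

\begin{fact}[Josefson--Nissenzweig]\label{f:JN}
\emph{(See \cite[Chapter~XII]{Diestel}.)} If $\dim X=\infty$, the unit sphere of $X^*$ contains a weak$^*$ null sequence.
\end{fact}

\begin{fact}[James]\label{f:James}
\emph{(See \cite{James1} for (i) and \cite{James2} for (ii).)}
\begin{enumerate}
\item If $X$ is not reflexive, there are bounded sequences $(x_n)$ in $X$ and $(a_n^*)$ in $X^*$ with $\scal{x_n}{a_k^*}\ge1$ for $k<n$ and $\scal{x_n}{a_k^*}=0$ for $k\ge n$.
\item If $\ell^1\hookrightarrow X$ and $0<\varepsilon<1$, there is a sequence $(y_n)$ in $B_X$ with $\|\sum t_ny_n\|\ge(1-\varepsilon)\sum|t_n|$ for all $(t_n)\in\ell^1$.
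\end{enumerate}
\end{fact}

\begin{fact}[Haydon]\label{f:Haydon}
\emph{(See \cite{Haydon}.)} If $\ell^1\not\hookrightarrow X$, every weak$^*$ compact convex subset of $X^*$ is the norm closed convex hull of its extreme points. Hence, by Milman's theorem, $\wconv K=\nconv K$ for every weak$^*$ compact $K\subseteq X^*$.
\end{fact}

\begin{fact}[Namioka--Phelps, Stegall]\label{f:Asp}
\emph{(See \cite[Chapter~2]{Phelps} and \cite[Theorem~1]{Stegall}.)}
\begin{enumerate}
\item If $X$ is Asplund, every nonempty bounded subset of $X^*$ has nonempty relatively weak$^*$ open subsets of arbitrarily small diameter.
\item If $X$ is not Asplund, there are a separable closed subspace $Y$, a weak$^*$ homeomorphic copy $\Delta\subseteq B_{Y^*}$ of the Cantor set with dyadic pieces $\Delta_{n,i}$ $(n\ge0,\ 0\le i<2^n)$, and vectors $y_{n,i}\in2B_Y$ such that
$\sum_{n,i}\|y_{n,i}|_\Delta-1_{\Delta_{n,i}}\|_{C(\Delta)}<\frac14$.
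\end{enumerate}
\end{fact}

A \emph{null system} is a family $(e_i,e_i^*)_{i\in I}$ in $B_X\times X^*$, with $I$ infinite, such that $\scal{e_i}{e_j^*}=\delta_{ij}$ and $(\scal{y}{e_i^*})_{i\in I}\in c_0(I)$ for every $y\in X$. A biorthogonal system is \emph{bounded} if $\sup_i\|e_i\|\|e_i^*\|<\infty$, and \emph{fundamental} if the $e_i$ span a dense subspace. Separable spaces, and more generally weakly compactly generated spaces, have bounded fundamental biorthogonal systems \cite{HMVZ}. In infinite dimensions such a system, normalized by $\|e_i\|=1$, is a null system. Countable null systems always exist, by a standard argument that we include.

\begin{lemma}\label{l:null}
Every infinite-dimensional Banach space has a null system indexed by $\NN$.
\end{lemma}

\begin{proof}
Let $(u_n^*)$ be as in Fact~\ref{f:JN}, and let $F\subseteq X^*$ be a finite-dimensional subspace. Then $\dist(u_n^*,F)>\frac13$ for all large $n$. Otherwise, along a subsequence, $\|u_n^*-v_n^*\|\le\frac13$ with $v_n^*\in F$ converging in norm to some $v^*$. This gives $\|v^*\|\ge\frac23$, while weak$^*$ lower semicontinuity of the norm gives $\|v^*\|\le\frac13$.

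Now $\dist(u_n^*,F)$ is the norm of the restriction of $u_n^*$ to the common kernel of $F$. So we can choose inductively a subsequence $(e_n^*)$ and vectors $y_n\in3B_X$ with
\[
\scal{y_n}{e_k^*}=0\ \ (k<n),\qquad\scal{y_n}{e_n^*}=1,\qquad|\scal{y_n}{e_k^*}|\le2^{-k}\ \ (k>n).
\]
For $t\in\ell^1$ put $Ut:=\sum t_ny_n$ and $Wt:=(\scal{Ut}{e_k^*})_k$. As an operator on $\ell^1$, $W$ is within $\frac12$ of the identity. The images $e_n$ of the unit vectors under $UW^{-1}$ are biorthogonal to $(e_n^*)$ and have norm at most $6$. Thus $(e_n/6,\,6e_n^*)_{n\in\NN}$ is a null system.
\end{proof}

\section{Operators with prescribed limit sets}\label{s:con}

Suprema of affine functions built from sequences in $X^*$ are a familiar way to detect properties of $X$; see Borwein and Fabian \cite{BFa}. For our purpose a single affine function must be active on each piece of a dense open set. The following condition ensures this.

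\begin{lemma}[Exposed families]\label{l:exp}
Let $C\subseteq X$ be closed and convex, with $0\in C$ and $\Omega:=\inte C\ne\varnothing$. Let $I$ be infinite, let $(z_i)_{i\in I}$ be a bounded family in $\Omega$, and let $(a_i^*)_{i\in I}$ in $X^*$ satisfy
\begin{equation}\label{e:exp}
\scal{z_i}{a_i^*-a_j^*}\ge1\quad(j\ne i),\qquad\sup_{i\in I}\scal{y}{a_i^*}<+\infty\quad(y\in\Omega).
\end{equation}
Given numbers $c_i\ge0$ with $\inf_ic_i=0$, put
\[
f:=\iota_C+\sup_{i\in I}\big(\scal{\cdot}{a_i^*}-c_i\big),\qquad A:=\partial f,
\]
and let $S$ be the set of points of continuity of $A$.
\begin{enumerate}
\item The pair $(A,S)$ is admissible, $\overline{\dom A}=C$, $S$ is open, and $f$ is locally affine on $S$. If $C=X$ and $(a_i^*)$ is bounded, then $(A,S)$ is a test pair.
\item $A_S(0)$ is the set of weak$^*$ limits of nets $(a^*_{i_\alpha})$ with $c_{i_\alpha}\to0$. The same description, with the appropriate kind of convergence, holds for $\Aseq(0)$, $\Aw(0)$ and $\An(0)$.
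\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Part (i).} The function $f$ is lower semicontinuous, convex and finite on $\Omega$, and $f(0)=0$. By Fact~\ref{f:sub}, $A$ is maximally monotone and $\Omega\subseteq\dom A\subseteq C$. Write $\ell_i:=\scal{\cdot}{a_i^*}-c_i$. By Fact~\ref{f:sub} again, $g_i:=\sup_{j\ne i}\ell_j$ is continuous on $\Omega$. Hence $S_i:=\{y\in\Omega\mid\ell_i(y)>g_i(y)\}$ is open, and on $S_i$ we have $f=\ell_i$ and $A=\{a_i^*\}$.

For $y\in\Omega\cup\{0\}$ and $t>0$, \eqref{e:exp} gives $(\ell_i-g_i)(y+tz_i)\ge\ell_i(y)-f(y)+t$. Therefore
\begin{equation}\label{e:push}
y+tz_i\in S_i\quad\text{whenever}\quad t>f(y)-\ell_i(y)\ \text{ and }\ y+tz_i\in\Omega.
\end{equation}
Since $(z_i)$ is bounded, $\bigcup_iS_i$ is dense in $\Omega$.

It remains to check that $A$ has no other points of continuity. Let $y\in\Omega\setminus\bigcup_iS_i$. Then $g_i(y)=f(y)$ for every $i$, so for each $t>0$ at least two indices satisfy $f(y)-\ell_i(y)<t$. By \eqref{e:push}, every neighbourhood of $y$ meets two of the sets $S_i$. But \eqref{e:exp} implies
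\begin{equation}\label{e:sep}
\|a_i^*-a_j^*\|\ge1/\sup_k\|z_k\|\qquad(i\ne j),
\end{equation}
so $y\notin S$. If $y\in\dom A\setminus\Omega$, then $Ay=Ay+N_C(y)$ is unbounded. Thus $S=\bigcup_iS_i$.

\emph{Part (ii).} Suppose that $y_\alpha\in S_{i_\alpha}$, that $y_\alpha\to0$, and that $(a^*_{i_\alpha})$ converges weak$^*$. By Fact~\ref{f:BY}(ii), $\scal{y_\alpha}{a^*_{i_\alpha}}\to0$. Since $0\le c_{i_\alpha}=\scal{y_\alpha}{a^*_{i_\alpha}}-f(y_\alpha)$ and $\liminf f(y_\alpha)\ge0$, we get $c_{i_\alpha}\to0$. Conversely, \eqref{e:push} shows that $tz_i\in S_i$ for $c_i<t\le1$. So $c_{i_\alpha}\to0$ implies $\dist(0,S_{i_\alpha})\to0$. These two observations give all four descriptions.
\end{proof}

\begin{corollary}[Triangular systems]\label{c:tri}
Let $\tau$ be the ordinal $\omega$ or $\omega_1$. Let $(x_\alpha,a_\alpha^*)_{\alpha<\tau}$ be a bounded family in $X\times X^*$ with
\begin{equation}\label{e:tri}
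\scal{x_\alpha}{a_\xi^*}\ge1\quad(\xi<\alpha),\qquad\scal{x_\alpha}{a_\xi^*}=0\quad(\xi\ge\alpha).
\end{equation}
Then Lemma~\ref{l:exp} applies to $(a_\alpha^*)_{\alpha<\tau}$ with $C=X$.
\end{corollary}

\begin{proof}
Put $M:=\sup_{\alpha,\xi}\scal{x_\alpha}{a_\xi^*}$ and $z_\alpha:=x_{\alpha+1}-Mx_\alpha$. Then $\scal{z_\alpha}{a_\alpha^*}\ge1$, and $\scal{z_\alpha}{a_\xi^*}\le0$ for $\xi\ne\alpha$.
\end{proof}

We next make a given family exposed. The perturbation is large in norm but does not affect weak$^*$ limits. The idea of creating facets by adding biorthogonal functionals is borrowed from renormings with property $\beta$; see Partington \cite{Part}.

\begin{proposition}[Weak$^*$ null perturbation]\label{p:pert}
Let $C$ and $\Omega$ be as in Lemma~\ref{l:exp}, and suppose that $X$ has a null system indexed by $I$. Let $(d_i^*)_{i\in I}$ in $X^*$ satisfy $\sup_i\scal{y}{d_i^*}<+\infty$ for all $y\in\Omega$, and let $c_i>0$ with $\inf_ic_i=0$. Then there is a pair $(A,S)$ as in Lemma~\ref{l:exp} such that $A_S(0)$, respectively $\Aseq(0)$, is the set of weak$^*$ limits of nets, respectively sequences, $(d^*_{i_\alpha})$ with $c_{i_\alpha}\to0$. Moreover $\An(0)=\varnothing$. If $C=X$ and $(d_i^*)$ is bounded, then $(A,S)$ is a test pair.
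\end{proposition}

\begin{proof}
By Fact~\ref{f:sub}, $\sigma:=\sup_i\scal{\cdot}{d_i^*}$ is continuous on $\Omega$. Choose $v\in X$, $r>0$ and $\beta\ge0$ such that $v+2rB_X\subseteq\Omega$ and $\sigma\le\beta$ on this ball. Then
\begin{equation}\label{e:d}
\scal{v}{d_i^*}\le\beta-2r\|d_i^*\|\qquad(i\in I).
\end{equation}
Let $\kappa:=(\|v\|+3r+\beta+1)/r$. After discarding finitely many terms of the null system $(e_i,e_i^*)$ and indexing the rest by $I$ again, we have $\kappa|\scal{v}{e_i^*}|\le r$ for all $i$. Define
\[
z_i:=v+re_i\in\Omega,\qquad a_i^*:=d_i^*+\kappa(1+\|d_i^*\|)\,e_i^* .
\]
For $j\ne i$, biorthogonality and \eqref{e:d} give
\[
\scal{z_i}{a_j^*}\le\beta-r\|d_j^*\|+r(1+\|d_j^*\|)=\beta+r.
\]
On the other hand,
\begin{align*}
\scal{z_i}{a_i^*}&\ge-(\|v\|+r)\|d_i^*\|+(\kappa r-r)(1+\|d_i^*\|)\\
&\ge(\kappa r-\|v\|-2r)(1+\|d_i^*\|)\ge\beta+r+1.
\end{align*}
This is the first condition in \eqref{e:exp}. For the second, fix $y\in\Omega$. As in \eqref{e:d}, there are $r_y>0$ and $\beta_y$ with $\scal{y}{d_i^*}\le\beta_y-r_y\|d_i^*\|$ for all $i$. All but finitely many $i$ satisfy $\kappa|\scal{y}{e_i^*}|\le r_y$, and for these $\scal{y}{a_i^*}\le\beta_y+r_y$. Thus Lemma~\ref{l:exp} applies. If $(d_i^*)$ is bounded, so is $(a_i^*)$, since $(e_i^*)$ is bounded by the uniform boundedness principle.

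Let $c_{i_\alpha}\to0$. As every $c_i$ is positive, $i_\alpha$ eventually leaves each finite set, and so $e^*_{i_\alpha}\to0$ weak$^*$. In addition to \eqref{e:d} we have $\scal{v}{a_i^*}\le\beta+r-r\|d_i^*\|$. Hence, if either $(d^*_{i_\alpha})$ or $(a^*_{i_\alpha})$ converges weak$^*$, then $\|d^*_{i_\alpha}\|$ is eventually bounded and $a^*_{i_\alpha}-d^*_{i_\alpha}\to0$ weak$^*$. Lemma~\ref{l:exp}(ii) now identifies $A_S(0)$ and $\Aseq(0)$. By \eqref{e:sep}, $(a^*_{i_\alpha})$ cannot converge in norm, so $\An(0)=\varnothing$.
\end{proof}

We can now say which sets are limit sets.

\begin{theorem}[Realization of limit sets]\label{t:real}
Let $\dim X=\infty$, let $C\subseteq X$ be closed and convex with $\inte C\ne\varnothing$, let $x\in C$, and let $\varnothing\ne L\subseteq X^*$. Assume that $L$ is weak$^*$ separable, or that $X$ has a bounded fundamental biorthogonal system. The following are equivalent.
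\begin{enumerate}
\item $L=A_S(x)$ for some admissible pair with $\overline{\dom A}=C$.
\item $L$ is weak$^*$ closed, and $\sup_{x^*\in L}\scal{y-x}{x^*}<+\infty$ for every $y\in\inte C$.
\item Statement \textup{(i)} holds with $A=\partial f$ for a lower semicontinuous convex $f$ and with $S$ the set of all points of continuity of $A$. In addition, $S$ is open and $f$ is locally affine on $S$.
\end{enumerate}
\end{theorem}

\begin{proof}
Clearly (iii) implies (i). Assume (i). Then $L$ is a section of the norm $\times$ weak$^*$ closure of $\gra A\cap(S\times X^*)$, so it is weak$^*$ closed. A dense open convex subset of $C$ equals $\inte C$, and $\inte\dom A$ is such a subset by Rockafellar's theorem \cite[Fact~2.4]{BY}. So each $y\in\inte C$ has some $y^*\in Ay$, and $\scal{y-x}{x^*}\le\scal{y-x}{y^*}$ for all $x^*\in L\subseteq Ax$. This proves (ii).

Assume (ii), and translate so that $x=0$. There is a null system, indexed by a set $J$, such that $L$ has a weak$^*$ dense subset $\{d_j^*\mid j\in J\}$. If $L$ is weak$^*$ separable, this is Lemma~\ref{l:null}. Otherwise take the fundamental system. Then $X$ has a dense subset of cardinality $|J|$, so the weak$^*$ topology of each $L\cap nB_{X^*}$ has a base of cardinality at most $|J|$.

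The set $I:=J\times\NN$ has the same cardinality as $J$. Apply Proposition~\ref{p:pert} with $d^*_{(j,n)}:=d_j^*$ and $c_{(j,n)}:=1/n$. The resulting limit set is the weak$^*$ closure of $\{d_j^*\mid j\in J\}$, which is $L$.
\end{proof}

\begin{remark}
The assumption $\dim X=\infty$ cannot be dropped. On the real line $\{-1,0,1\}$ is not a limit set. Indeed, if $x\in S$, then $A_S(x)=Ax$ is convex. If $x\notin S$ and $\pm1\in Ax$, then monotonicity keeps $A(S)$ out of $\left]-1,1\right[$. \qede
\end{remark}

The following special cases need no assumption on $X$ other than its dimension.

\begin{corollary}\label{c:test}
Let $\dim X=\infty$.
\begin{enumerate}
\item For every bounded sequence $(d_n^*)$ in $X^*$ there is a test pair such that $\Aseq(0)$ is the set of weak$^*$ limits of its subsequences and $\An(0)=\varnothing$.
\item For every nonempty, bounded, countable $D\subseteq X^*$ there is a test pair with
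\[
A_S(0)=\wcl{D},\qquad\Aseq(0)=D^{(1)},\qquad A0=\wconv D .
\]
\end{enumerate}
\end{corollary}

\begin{proof}
Use Lemma~\ref{l:null} and Proposition~\ref{p:pert} with $C=X$ and $c_n=1/n$. For (ii), list each element of $D$ infinitely often, and compute $A0$ from \eqref{e:BY}.
\end{proof}

\section{Sharper structure formulas}\label{s:main}

In every variant of \eqref{e:BY} that we consider, the right side is contained in $Ax$. So only the other inclusion is at issue.

At a boundary point of the domain the limit set may be unbounded, and theorems on compact sets do not apply to it directly. We deal with this by the classical device of passing to a cone with compact base.

\begin{proposition}\label{p:int}
Let $(A,S)$ be admissible and let $x^*\in Ax$. There are $n^*\in N_A(x)$ and a weak$^*$ Radon probability measure $\mu$ on $A_S(x)$ such that
\[
\int\|y^*\|\,d\mu(y^*)<\infty\qquad\text{and}\qquad x^*=n^*+\int y^*\,d\mu(y^*),
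\]
where the last integral is a weak$^*$ integral. If $\dim X<\infty$, then $\mu$ can be taken with finite support.
\end{proposition}

\begin{proof}
Write $L:=A_S(x)$ and $N:=N_A(x)$. In $X^*\times\RR$ consider the cone
\[
Q:=\{(ty^*,t)\mid t>0,\ y^*\in L\}\cup(N\times\{0\}).
\]
It is weak$^*$ closed. To see this, let $(u^*,t)$ be in its closure. If $t>0$, then $u^*/t\in L$ because $L$ is weak$^*$ closed. If $t=0$, then $u^*\in N$, because by monotonicity the inequalities
\[
\scal{a-x}{u^*}\le t\scal{a-x}{a^*},\qquad(a,a^*)\in\gra A,
\]
hold on $Q$ and hence on its closure.

Take $c,\rho,\beta$ from Fact~\ref{f:BY}(i) and put $h(u^*,t):=\scal{x-c}{u^*}+\beta t$. Then $h(u^*,t)\ge\rho(\|u^*\|+t)$ on $Q$. For $t=0$ this follows by applying Fact~\ref{f:BY}(i) to $x^*+su^*\in Ax$ and letting $s\to\infty$. Hence $K:=Q\cap\{h=1\}$ is weak$^*$ compact.

The convex cone $\RR_+\wconv K$ has a compact base in $\{h=1\}$, so it is weak$^*$ closed. It contains $Q$, and therefore it contains $(x^*,1)$ by \eqref{e:BY}. Every point of $\wconv K$ is the barycentre of a Radon probability on $K$. Thus there is a finite Radon measure $m\ge0$ on $K$ with
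\[
(x^*,1)=\int_K(u^*,t)\,dm .
\]
In finite dimensions $\conv K$ is compact, and $m$ can be taken with finite support.

Let $n^*:=\int_{\{t=0\}}u^*\,dm$, which lies in the weak$^*$ closed convex cone $N$. Let $\mu$ be the image of the probability $t\,dm$ on $\{t>0\}$ under the continuous map $(u^*,t)\mapsto u^*/t$. Then $\int\|y^*\|\,d\mu\le m(K)/\rho$ and $\int y^*\,d\mu=x^*-n^*$.
\end{proof}

We first keep the limit set and shrink the hull.

\begin{theorem}[Smaller hulls]\label{t:hull}
\leavevmode
\begin{enumerate}
\item The formula $Ax=N_A(x)+\nconv A_S(x)$ holds in $X$ if and only if $\ell^1\not\hookrightarrow X$. If $\ell^1\hookrightarrow X$ and $0<\varepsilon<1$, there is a test pair such that $A0\subseteq B_{X^*}$ and some point of $A0$ is at distance at least $2(1-\varepsilon)$ from $\conv A_S(0)$.
\item The formula $Ax=N_A(x)+\mean A_S(x)$ holds in $X$ if and only if $X$ is Asplund.
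\item The formula $Ax=N_A(x)+\conv A_S(x)$ holds in $X$ if and only if $\dim X<\infty$.
\end{enumerate}
Each failure occurs for a test pair at $0$.
\end{theorem}

\begin{proof}
For the sufficiency parts, fix $x^*\in Ax$ and take $n^*$ and $\mu$ from Proposition~\ref{p:int}.

\emph{Part (i).} Suppose that $\ell^1\not\hookrightarrow X$. The sets $L_k:=A_S(x)\cap kB_{X^*}$ are weak$^*$ compact, and $\mu(L_k)\to1$. For large $k$, Fact~\ref{f:Haydon} gives
\[
\frac1{\mu(L_k)}\int_{L_k}y^*\,d\mu\ \in\ \wconv L_k=\nconv L_k .
\]
Since $\int\|y^*\|\,d\mu<\infty$, these points converge in norm to $x^*-n^*$. Hence $x^*-n^*\in\nconv A_S(x)$.

Now suppose that $\ell^1\hookrightarrow X$. Let $(y_n)$ be as in Fact~\ref{f:James}(ii), let $Y$ be its closed span, and let $R\colon X^*\to Y^*$ be the restriction map. Choose $(g_n)$ dense in the unit ball of $C[0,1]$, and define $T\colon Y\to C[0,1]$ by $Ty_n:=(1-\varepsilon)g_n$. Then $\|T\|\le1$ and $\|T^*\nu\|\ge(1-\varepsilon)\|\nu\|$ for all $\nu\in C[0,1]^*$.

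Let $D\subseteq B_{X^*}$ consist of one extension of $T^*\delta_t$ for each rational $t\in[0,1]$, and take the test pair of Corollary~\ref{c:test}(ii). By weak$^*$ compactness, $R(A_S(0))=\{T^*\delta_t\mid t\in[0,1]\}$, and $R(A0)$ is the image under $T^*$ of all probability measures. So some $x^*\in A0$ has $Rx^*=T^*\lambda$, where $\lambda$ is Lebesgue measure. As $\lambda$ is at distance $2$ from every finitely supported probability, $\dist(x^*,\conv A_S(0))\ge2(1-\varepsilon)$.

\emph{Part (ii).} Let $X$ be Asplund and let $\varepsilon>0$. A Borel set of positive $\mu$-measure contains a nonempty weak$^*$ compact set all of whose nonempty relatively open subsets have positive measure. By Fact~\ref{f:Asp}(i), it therefore contains a Borel set of positive measure and diameter less than $\varepsilon$. By exhaustion, countably many such sets cover $\mu$-almost all of $A_S(x)$. As $\varepsilon$ is arbitrary, the identity map is strongly $\mu$-measurable. It is thus Bochner integrable, and $x^*-n^*\in\mean A_S(x)$.

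If $X$ is not Asplund, take $Y$ and $\Delta$ from Fact~\ref{f:Asp}(ii), and let $R$ be restriction to $Y$. Two distinct points of $\Delta$ are separated by some $\Delta_{n,i}$, so their distance is at least $\frac14$. Moreover $Y|_\Delta$ is dense in $C(\Delta)$. Indeed, for each $n\ge k$ the function $1_{\Delta_{k,j}}$ is a sum of indicators of level $n$, and the total error at level $n$ tends to $0$.

Let $D\subseteq B_{X^*}$ consist of extensions of a countable weak$^*$ dense subset of $\Delta$, and take the test pair of Corollary~\ref{c:test}(ii). Then $R(A_S(0))=\Delta$, and for some $x^*\in A0$ the functional $Rx^*$ is the barycentre of an atomless probability $\nu$ on $\Delta$. Suppose that $x^*$ is the Bochner mean of an $A_S(0)$-valued map $\xi$. Then $R\xi$ is essentially separably valued in the norm discrete set $\Delta$, so its distribution $\nu'$ is purely atomic. But $\nu$ and $\nu'$ agree on the dense subspace $Y|_\Delta$, and so $\nu=\nu'$. This is a contradiction.

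\emph{Part (iii).} Sufficiency is the last assertion of Proposition~\ref{p:int}. If $\dim X=\infty$, choose a basic sequence $(u_n^*)$ in $X^*$ with $\|u_n^*\|\to0$, and apply Corollary~\ref{c:test}(ii) to the compact set $D:=\{0,u_1^*,u_2^*,\dots\}$. Then $\sum2^{-n}u_n^*$ belongs to $A0$ but not to $\conv D=\conv A_S(0)$.
\end{proof}

We now keep the hull and shrink the limit set. Given $y^*\in A_S(x)$, Fact~\ref{f:BY}(ii) provides $M>0$ such that
\begin{equation}\label{e:Dk}
y^*\in\bigcap_{k\in\NN}\wcl{D_k},\qquad\text{where}\quad D_k:=A\big(S\cap(x+\tfrac1kB_X)\big)\cap MB_{X^*}.
\end{equation}
If $d_j^*\in D_{k_j}$ with $k_j\to\infty$, then any weak$^*$ limit of the sequence $(d_j^*)$ lies in $\Aseq(x)\cap MB_{X^*}$. The sufficiency in part (i) below is the observation made in \cite[Remark~4.8]{BY}. The necessity shows that it cannot be extended.

\begin{theorem}[Stronger limits]\label{t:lim}
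\leavevmode
\begin{enumerate}
\item The formula $Ax=N_A(x)+\wconv\Aseq(x)$ holds in $X$ if and only if $B_{X^*}$ is weak$^*$ sequentially compact.
\item The formula $Ax=N_A(x)+\wconv\Aw(x)$ holds in $X$ if and only if $X$ is reflexive.
\item The formula $Ax=N_A(x)+\wconv\An(x)$ holds in $X$ if and only if $\dim X<\infty$.
\end{enumerate}
In each case of failure there is a test pair for which the set of limits at $0$ is empty.
\end{theorem}

\begin{proof}
\emph{Part (i).} Let $B_{X^*}$ be weak$^*$ sequentially compact, and let $y^*\in A_S(x)$ and $v\in X$. By \eqref{e:Dk} there are $d_k^*\in D_k$ with $\scal{v}{d_k^*}\to\scal{v}{y^*}$. A subsequence converges to a point of $\Aseq(x)$ that agrees with $y^*$ at $v$. By separation,
\begin{equation}\label{e:seq}
A_S(x)\subseteq\wconv\Aseq(x),
\end{equation}
and the formula follows from \eqref{e:BY}. Conversely, if a bounded sequence has no weak$^*$ convergent subsequence, Corollary~\ref{c:test}(i) gives a test pair with $\Aseq(0)=\varnothing$.

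\emph{Part (ii).} In a reflexive space $\Aw=A_S$. Otherwise, apply Corollary~\ref{c:tri} to the sequences of Fact~\ref{f:James}(i), with $c_n=1/n$. Suppose that $x^*\in\Aw(0)$. Then $x^*$ is a weak cluster point of $(a_k^*)$, so $\scal{x_n}{x^*}=0$ for all $n$. A weak$^*$ cluster point $x^{**}\in X^{**}$ of $(x_n)$ then satisfies $x^{**}(x^*)=0$ and $x^{**}(a_k^*)\ge1$ for all $k$. This is impossible.

\emph{Part (iii).} In finite dimensions $\An=A_S$. Otherwise use Corollary~\ref{c:test}(i).
\end{proof}

To make both improvements at once we need two more lemmas. The conclusion of the first is Pol's dual form of Corson's property (C) \cite{Pol}. Its proof is a convex version of the usual construction of a free sequence in a compact space of uncountable tightness.

\begin{lemma}[Countable determination]\label{l:C}
Suppose that $A0=\sconv\Aseq(0)$ for every test pair on $X$. If $D\subseteq X^*$ is bounded and $x^*\in\wcl{D}$, then $x^*\in\wconv D_0$ for some countable $D_0\subseteq D$.
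\end{lemma}

\begin{proof}
Let $G$ be the union of the sets $\wconv D_0$ over all countable $D_0\subseteq D$. It contains the weak$^*$ closed convex hull of each of its countable subsets. Suppose that $x^*\notin G$, and translate $D$ so that $x^*=0$.

We choose $x_\alpha\in X$ and $a_\alpha^*\in G$ for $\alpha<\omega_1$ by induction. The set $\wconv\{a_\xi^*\mid\xi<\alpha\}$ lies in $G$, so it misses $0$. By separation there is $x_\alpha$ with $\scal{x_\alpha}{a_\xi^*}\ge1$ for all $\xi<\alpha$. Since $0\in\wcl{D}$, some sequence in $D$ tends to $0$ at each of the countably many points $x_\xi$, $\xi\le\alpha$. Let $a_\alpha^*\in G$ be a weak$^*$ cluster point of this sequence. Then \eqref{e:tri} holds. Passing to an uncountable subfamily, we may assume that $(x_\alpha)$ is bounded.

Take the test pair given by Corollary~\ref{c:tri} with all $c_\alpha=0$, and put
\[
E:=\bigcup_{\alpha<\omega_1}\wconv\{a_\xi^*\mid\xi<\alpha\}.
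\]
Every sequence in $E$ lies in one member of this increasing union. So $E$ is convex and weak$^*$ sequentially closed, and $\sconv\Aseq(0)\subseteq E$ by Lemma~\ref{l:exp}(ii).

By compactness there is $b^*\in\bigcap_{\alpha<\omega_1}\wcl{\{a_\xi^*\mid\xi\ge\alpha\}}$. Then $b^*\in A_S(0)\subseteq A0$. But $b^*$ vanishes at every $x_\alpha$, while each element of $E$ is at least $1$ at some $x_\alpha$. Hence $b^*\notin E$, contrary to the hypothesis.
\end{proof}

Property (F) concerns one set, whereas $\Aseq(x)$ involves sequences that run through all the sets $D_k$. The second lemma passes from the one to the other.

\begin{lemma}[Diagonal limits]\label{l:F}
If $X$ has property \textup{(F)}, then $A_S(x)\subseteq\nconv\Aseq(x)$ for every admissible pair and every $x\in X$.
\end{lemma}

\begin{proof}
For reflexive $X$ this is \eqref{e:seq}, so assume that $X$ is not reflexive. Let $y^*\in A_S(x)$, take $M$ and $D_k$ from \eqref{e:Dk}, and put $\Lambda:=\Aseq(x)\cap MB_{X^*}$. We claim that
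\begin{equation}\label{e:claim}
x^{**}(y^*)\le\sup x^{**}(\Lambda),\qquad\forall x^{**}\in X^{**}\setminus X .
\end{equation}

Fix such an $x^{**}$ and a number $\theta<x^{**}(y^*)$. By the Krein--\v Smulian theorem, the norm closed convex set $Z:=B_{X^*}\cap\ker x^{**}$ is not weak$^*$ closed. By (F), $Z^{(1)}\ne Z$. So a sequence $(z_k^*)$ in $Z$ converges weak$^*$ to some $z^*$ with $x^{**}(z^*)\ne0$. A suitable multiple of $(z_k^*-z^*)$ is a bounded weak$^*$ null sequence $(u_k^*)$ with $x^{**}(u_k^*)=\theta-M\|x^{**}\|$ for all $k$. Thus
\begin{equation}\label{e:pen}
x^{**}\le\theta\quad\text{on each of the weak$^*$ closed sets } MB_{X^*}+u_k^* .
\end{equation}

Let $D:=\bigcup_k(D_k+u_k^*)$. This set is bounded. Its weak$^*$ closure contains every $y^*+u_k^*$, and hence $y^*$. By (F), some sequence $d_j^*+u^*_{k_j}$, with $d_j^*\in D_{k_j}$, converges weak$^*$ to a point $d^*$ with $x^{**}(d^*)>\theta$. By \eqref{e:pen}, no value of $k_j$ occurs infinitely often. So $k_j\to\infty$ and $d_j^*\to d^*$ weak$^*$, which gives $d^*\in\Lambda$. This proves \eqref{e:claim}, and shows that $\Lambda\ne\varnothing$.

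Since $\Lambda$ is bounded and $X^{**}\setminus X$ is norm dense in $X^{**}$, inequality \eqref{e:claim} extends to all of $X^{**}$. By separation, $y^*\in\nconv\Lambda$.
\end{proof}

\begin{theorem}[Sequences with smaller hulls]\label{t:both}
\leavevmode
\begin{enumerate}
\item The formula
\begin{equation}\label{e:SN}
Ax=N_A(x)+\nconv\Aseq(x)
\end{equation}
holds in $X$ if and only if $\ell^1\not\hookrightarrow X$ and $X$ has property \textup{(F)}.
\item The formula
\begin{equation}\label{e:SS}
Ax=N_A(x)+\sconv\Aseq(x)
\end{equation}
holds in $X$ if and only if $B_{X^*}$ is weak$^*$ sequentially compact and every weak$^*$ sequentially closed convex subset of $B_{X^*}$ is weak$^*$ closed.
\end{enumerate}
Each failure occurs for a test pair at $0$.
\end{theorem}

\begin{proof}
Sufficiency in (i) follows from Theorem~\ref{t:hull}(i) and Lemma~\ref{l:F}. In (ii), the second condition and the Krein--\v Smulian theorem show that $\sconv D=\wconv D$ for every $D\subseteq X^*$. Sufficiency then follows from Theorem~\ref{t:lim}(i).

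For necessity we may assume that $\dim X=\infty$. Suppose that \eqref{e:SN} or \eqref{e:SS} is true at $0$ for every test pair. In either case Lemma~\ref{l:C} applies. Given a bounded set $D$ and $x^*\in\wcl{D}$, choose a countable $D_0\subseteq D$ with $x^*\in\wconv D_0$. Corollary~\ref{c:test}(ii) gives a test pair with
\[
x^*\in A0\qquad\text{and}\qquad\Aseq(0)=D_0^{(1)}\subseteq D^{(1)}.
\]
Under \eqref{e:SN} we obtain $x^*\in\nconv D^{(1)}$, which is (F). Also $\ell^1\not\hookrightarrow X$ by Theorem~\ref{t:hull}(i). Under \eqref{e:SS} we obtain $x^*\in\sconv D$. So a bounded, convex, weak$^*$ sequentially closed set is weak$^*$ closed. Finally, $B_{X^*}$ is weak$^*$ sequentially compact by Theorem~\ref{t:lim}(i).
\end{proof}

\begin{remark}
The remaining entries of the table follow at once. A variant implies every variant with a larger hull or limit set. In a reflexive space $\Aw=A_S$ and $\ell^1\not\hookrightarrow X$, and in finite dimensions the four limit sets coincide.

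Since limit sets shrink with $S$, the failure for a test pair persists for every dense set of points of continuity. So it cannot be avoided by a careful choice of such points, as in \cite[Corollary~4.9(ii)]{BY}. \qede
\end{remark}

\section{Final examples and applications}\label{s:ex}

We first show that neither of the two basic improvements implies the other.

\begin{example}
If $X$ is separable, or more generally weakly compactly generated, then $\wcl{D}=D^{(1)}$ for every bounded $D\subseteq X^*$. So \eqref{e:SS} holds in $X$, and \eqref{e:SN} holds exactly when $\ell^1\not\hookrightarrow X$. Thus in $\ell^1$, $L^1[0,1]$ and $C[0,1]$ sequences can be used, but the norm closure cannot. In the James tree space \cite{James3}, formula \eqref{e:SN} holds although Bochner means do not suffice.

The space of Hagler and Odell \cite{HO} contains no copy of $\ell^1$, and its dual ball is not weak$^*$ sequentially compact. There the norm closure can be used, but sequences cannot. \qede
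\end{example}

An Asplund space contains no copy of $\ell^1$ and has a weak$^*$ sequentially compact dual ball \cite[Chapter~XIII]{Diestel}. Each improvement is therefore available in it separately. They cannot always be combined. The first space below was used by Borwein and Fitzpatrick \cite{BFi} in their comparison of sequential and topological limits of derivatives of Lipschitz functions. That paper is the closest precursor we know of for our results on sequences.

\begin{example}[Two Asplund spaces]
Let $\mathcal M$ be an infinite maximal almost disjoint family of infinite subsets of $\NN$. Let $K=\NN\cup\mathcal M\cup\{\infty\}$ be the one-point compactification of the associated Mr\'owka space. The spaces $C[0,\omega_1]$ and $C(K)$ are Asplund. In the first, both \eqref{e:SN} and \eqref{e:SS} fail. In the second, \eqref{e:SS} holds and \eqref{e:SN} fails.
\end{example}

\begin{proof}
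Both compact spaces are scattered, so the function spaces are Asplund and all Radon measures are purely atomic. The probabilities on $[0,\omega_1]$ with no mass at $\omega_1$ form a convex set. It is weak$^*$ sequentially closed, because countably many of them are carried by one interval $[0,\alpha]$ with $\alpha<\omega_1$. Its weak$^*$ closure contains $\delta_{\omega_1}$. By Theorem~\ref{t:both}(ii), \eqref{e:SS} fails, and hence so does \eqref{e:SN}.

The space $K$ has finite height, so the dual ball of $C(K)$ is weak$^*$ sequential by a theorem of Mart\'inez-Cervantes \cite{MC}. Hence \eqref{e:SS} holds. Let $D:=\{\delta_n\mid n\in\NN\}$. By maximality of $\mathcal M$, no sequence in $\NN$ converges to $\infty$ in $K$. So $\delta_\infty\in\wcl{D}$ is at distance $2$ from $\conv D^{(1)}$, and (F) fails.
\end{proof}

On the other hand, \eqref{e:SN} does not force sequences and nets to have the same limits.

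\begin{example}[The Johnson--Lindenstrauss space]
Let $X$ be the space $JL_2$ of \cite{JL}, built on the family $\mathcal M$ above. Then \eqref{e:SN} holds in $X$, although some test pair has $\Aseq(0)\ne A_S(0)$.
\end{example}

\begin{proof}
The space $X$ is the closed span of a copy $Y$ of $c_0$ and the characteristic functions of the members of $\mathcal M$. The quotient $X/Y$ is a Hilbert space. So $X$ is Asplund and $X^{**}=X+Y^{\perp\perp}$.

Let $D\subseteq X^*$ be bounded, let $x^*\in\wcl{D}$, and let $x^{**}\in v+Y^{\perp\perp}$ with $v\in X$. Some sequence in $D$ converges to $x^*$ pointwise on the separable space $Y+\RR v$. A subsequence converges weak$^*$ to a point $d^*\in D^{(1)}$, and $x^{**}(d^*)=x^{**}(x^*)$. By separation (F) holds, and Theorem~\ref{t:both}(i) gives \eqref{e:SN}.

Now let $D$ be the set of coordinate functionals. Finitely many members of $\mathcal M$ never cover a cofinite set, so $0\in\wcl{D}$. Every infinite subset of $\NN$ meets some member of $\mathcal M$ in an infinite set, so $0\notin D^{(1)}$. Apply Corollary~\ref{c:test}(ii).
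\end{proof}

We do not know whether Theorem~\ref{t:real} remains true in every infinite-dimensional Banach space when $L$ is not weak$^*$ separable.

\end{document}
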